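# A Short Proof of the Efficiency Bound for the Network Resource Allocation Game

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the game in which users bid for divisible resources, and each resource is divided in proportion to the bids it receives. Johari and Tsitsiklis showed that when utilities are concave, nondecreasing, continuous, and nonnegative, every pure Nash equilibrium attains at least 3/4 of the maximum aggregate utility, on a single link as well as in a network. We give an elementary proof of this theorem in its full generality. The proof tests the equilibrium against one explicit deviation per user. It needs no derivatives, no supergradients, and no reduction to linear utilities or to a single link. It also gives a stronger conclusion: for concave nondecreasing utilities, the aggregate utility at a pure Nash equilibrium is at least the optimum of the same system with every capacity multiplied by 3/4.

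## 1 Introduction

A simple way to share a congested link is to collect a payment from each user and divide the capacity in proportion to the payments. Kelly [1] showed that this mechanism maximizes aggregate utility when users take prices as given. A user with a large share, however, knows that his bid moves the price, and bids less than he otherwise would. The price of anarchy measures the utility lost in this way.

Johari and Tsitsiklis [2] proved that for concave, nondecreasing, continuous, nonnegative utilities, the loss at a pure Nash equilibrium is at most 25%, and that this is tight. Their result has three forms: for a single link with differentiable utilities, for networks, and for utilities defined on vectors of resources (Theorems 3, 7, and 11 of [2]). For a single link, they reduce to linear utilities and solve for the worst instance. For networks, where utility is in general not a differentiable function of the allocation, they restate the equilibrium conditions in terms of allocations. They then select supergradients using the sum rule of convex analysis, and construct a game with linear utilities at each link.

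Shorter proofs have since been found for a single resource. Roughgarden [3] gave a proof that avoids the reduction to linear utilities; see also [4]. Correa, Schulz, and Stier-Moses [5] used a variational inequality, and traced the constant to the same geometric quantity that governs selfish routing with affine latencies. Caragiannis, Fotakis, and Skoulakis [6] recently gave a short supergradient argument for a family of mechanisms that includes this one. All of these proofs begin with first order optimality conditions. To carry them over to a network, one must produce a supergradient satisfying those conditions at all links simultaneously, and allow for links that receive no bids.

A second line of work avoids first order conditions by testing the equilibrium against explicit deviations. Syrgkanis and Tardos [7] applied this method to proportional allocation. Caragiannis and Voudouris [8] obtained the constant 1/2 for one resource by letting each user bid his optimal share times the total bid of the others. Christodoulou, Sgouritsa, and Tang [9] obtained 1/2 for many resources and subadditive utilities. These bounds cover broader equilibrium concepts, but do not reach 3/4.

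In this paper, we obtain the tight constant from an explicit deviation. Each user moves his bids a small step toward the amounts that would buy his optimal allocation at the current prices. Since the prices are unchanged in this calculation, the extra payments cancel when summed over users. We compare the outcome with *three quarters of the optimal allocation*, rather than with three quarters of its utility. The estimate then concerns only shares of a link, and reduces to the inequality

$$a(b-a)\le \frac{b^2}{4}\le \frac b4,\qquad a\in\mathbb R,\ \ 0\le b\le 1. \tag{1}$$

Several of the ingredients are borrowed. Inequality (1) is the source of the constant in [5]. The deviation is a damped variant of the one in [8], and small steps toward the optimum are the idea behind the local smoothness method of Roughgarden and Schoppmann [10]. Comparisons with a handicapped optimum are familiar from the work of Roughgarden and Tardos on routing [11]. Our contribution is the combination, which proves the general theorem directly. We have not seen this argument, or the reduced capacity form of the bound, in earlier work.

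Section 2 recalls the single link model. Section 3 proves the single link bound in one chain of inequalities, and shows that it is tight. Section 4 contains the main argument, which applies to any network and does not depend on the bound of Section 3. Section 5 states the result for general resources, and Section 6 concludes. None of the proofs relies on a cited result.

## 2 Background

Consider $R$ users and one link. We measure rate as a fraction of capacity, which is only a change of units. User $r$ derives utility $U_r(x_r)$ from a share $x_r\in[0,1]$. An allocation $\boldsymbol x=(x_1,\dots,x_R)$ is *feasible* if $\boldsymbol x\ge 0$ and $\sum_r x_r\le 1$. The benchmark is the problem

$$\textit{SYSTEM:}\qquad \text{maximize}\ \sum_r U_r(x_r)\quad\text{over feasible }\boldsymbol x.$$

In the game, user $r$ submits a bid $w_r\ge0$. He receives $x_r=w_r/\sum_s w_s$, or nothing if all bids are zero, and his payoff is $U_r(x_r)-w_r$. A *Nash equilibrium* is a strategy vector at which no user can increase his payoff by changing only his own strategy. Throughout the paper, strategies are pure.

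The single link theorem of [2] is phrased in terms of a second problem:

$$\textit{GAME:}\qquad \text{maximize}\ \sum_r \hat U_r(x_r)\quad\text{over feasible }\boldsymbol x,$$

where

$$\hat U_r(x_r)=(1-x_r)U_r(x_r)+\int_0^{x_r}U_r(z)\,dz.$$

The reason is a result of Hajek and Gopalakrishnan [12]: if $R>1$ and the utilities are concave, strictly increasing, and continuously differentiable, then the Nash equilibrium exists and is unique, and its allocation is the unique solution to *GAME*. We will not need this equivalence, since Section 3 bounds solutions to *GAME* and Section 4 bounds Nash equilibria directly.

## 3 Price of Anarchy of the Single Link Game

We begin with the differentiable case, which shows why it helps to scale the comparison allocation.

**Theorem 1** *Let every $U_r$ be concave, nondecreasing, and continuously differentiable. If $\boldsymbol x$ solves GAME and $\boldsymbol y$ is feasible, then*

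$$\sum_r U_r(x_r)\ \ge\ \sum_r U_r\!\left(\tfrac34 y_r\right).$$

*If also $U_r(0)\ge0$ for all $r$, then $\sum_r U_r(x_r)$ is at least $3/4$ of the optimal value of SYSTEM.*

*The constant cannot be improved: for each $\epsilon>0$, there are strictly increasing linear utilities for which the unique solution to GAME is a Nash equilibrium allocation and attains at most $3/4+\epsilon$ times the optimal value.*

*Proof.* By (1), we have $(1-x_r)(y_r-x_r)=y_r-x_r-x_r(y_r-x_r)\ge\frac34y_r-x_r$. Since $U_r$ is concave and $U_r'\ge0$,

$$\sum_r\Big(U_r\!\left(\tfrac34y_r\right)-U_r(x_r)\Big)\le\sum_r U_r'(x_r)\left(\tfrac34y_r-x_r\right)\le\sum_r U_r'(x_r)(1-x_r)(y_r-x_r)\le0.$$

The last sum is nonpositive because it is the derivative of the objective of *GAME* at its maximizer $\boldsymbol x$, in the feasible direction $\boldsymbol y-\boldsymbol x$. If $U_r(0)\ge0$, concavity gives $U_r(\frac34y_r)\ge\frac34U_r(y_r)$, and the second claim follows.

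For tightness we use the example of [2]. Take $R=n+1$ and $U_r(x_r)=\alpha_rx_r$, with $\alpha_1=1$ and $\alpha_r=n/(2n-1)\le 1$ for $r>1$. The optimal value of *SYSTEM* is 1. Put $x_1=1/2$ and $x_r=1/(2n)$ for $r>1$. Then $\sum_r x_r=1$, and $\hat U_r'(x_r)=\alpha_r(1-x_r)=1/2$ for every $r$. Each $\hat U_r$ is strictly concave, so $\boldsymbol x$ is the unique solution to *GAME*.

The bids $w_r=x_r/2$ produce this allocation. Against them, the payoff of user $r$ from a bid $b$ is $\alpha_rb/(b+(1-x_r)/2)-b$. This is concave in $b$, and its derivative at $w_r$ is $2\alpha_r(1-x_r)-1=0$, so the bids form a Nash equilibrium. The aggregate utility is

$$\frac12+\frac{n}{2(2n-1)}=\frac34+\frac1{8n-4},$$

which tends to $3/4$. $\square$

This proof is close to those of [3, 5], and the variational inequality in its last step is the kind used there. The difference is that the tangent to $U_r$ is evaluated at $\frac34y_r$ instead of $y_r$, so no error term remains to be compared with the optimal utility. In the next section we replace the derivative by a finite deviation.

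## 4 General Networks

Now consider $J$ links, with capacities $C_j>0$. Each user $r$ has finitely many paths, each a nonempty set of links; we write $p\in r$ if path $p$ belongs to user $r$. His utility $U_r$ is a concave, nondecreasing, real valued function of his total rate. The problem *SYSTEM* is to maximize $\sum_rU_r(\sum_{p\in r}f_p)$ over path flows $f_p\ge0$ that respect the capacities.

Let $x_{jr}$ be the fraction of link $j$ given to user $r$, and write $\boldsymbol x_r=(x_{1r},\dots,x_{Jr})$. An allocation is *feasible* if $x_{jr}\ge0$ and $\sum_rx_{jr}\le1$ for every link $j$. With shares $\boldsymbol x_r$, user $r$ can send the rate

$$d_r(\boldsymbol x_r)=\max\Big\{\sum_{p\in r}f_p\ :\ f_p\ge0,\ \sum_{p\in r:\,j\in p}f_p\le C_jx_{jr}\ \text{ for all }j\Big\}.$$

We define $V_r(\boldsymbol x_r)=U_r(d_r(\boldsymbol x_r))$. The function $d_r$ is nondecreasing, and it is concave because flows can be averaged. Hence $V_r$ is concave and nondecreasing on $[0,1]^J$, with $V_r(\boldsymbol 0)=U_r(0)$.

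Flows that respect the capacities determine a feasible allocation, namely the fractions of each link that the users occupy. Conversely, flows that fit within a feasible allocation respect the capacities. Thus *SYSTEM* amounts to maximizing $\sum_rV_r(\boldsymbol x_r)$ over feasible allocations.

### 4.1 The Extended Game

User $r$ submits a bid $w_{jr}\ge0$ to each link $j$. The *price* of link $j$ is $\mu_j=\sum_sw_{js}$, and if $\mu_j>0$, then $x_{jr}=w_{jr}/\mu_j$. The payoff to user $r$ is $V_r(\boldsymbol x_r)-\sum_jw_{jr}$.

It remains to specify what happens when $\mu_j=0$. In the *original game* of [2], such a link allocates nothing. In the *extended game* of [2], users also submit rate requests. A link with price zero grants these requests if they fit within its capacity, and otherwise allocates nothing. Our proof covers both games, and any other rule that divides such a link feasibly. Under every such rule,

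$$w_{jr}=\mu_jx_{jr},\qquad \sum_{s\ne r}w_{js}=\mu_j(1-x_{jr}), \tag{2}$$

since both sides of each identity vanish when $\mu_j=0$.

### 4.2 Price of Anarchy

The following theorem contains Theorem 7 of [2].

**Theorem 2** *Let every $U_r$ be concave and nondecreasing. If $(\boldsymbol x_r)$ is the allocation at a Nash equilibrium of the original or extended game, and $(\boldsymbol y_r)$ is any feasible allocation, then*

$$\sum_rV_r(\boldsymbol x_r)\ \ge\ \sum_rV_r\!\left(\tfrac34\boldsymbol y_r\right). \tag{3}$$

*If also $U_r(0)\ge0$ for all $r$, then the aggregate utility at the equilibrium is at least $3/4$ of the optimal value of SYSTEM.*

*Proof.* Let $\boldsymbol\mu$ be the vector of equilibrium prices. We show that each user does at least as well as a price taker who receives three quarters of what he pays for.

**Lemma 3** *If $V_r$ is concave and nondecreasing on $[0,1]^J$, then at a Nash equilibrium, for every $\boldsymbol y\in[0,1]^J$,*

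$$V_r(\boldsymbol x_r)-\boldsymbol\mu^T\boldsymbol x_r\ \ge\ V_r\!\left(\tfrac34\boldsymbol y\right)-\boldsymbol\mu^T\boldsymbol y. \tag{4}$$

*Proof of Lemma.* We omit the index $r$. Fix $0<t<3/4$, and put

$$\boldsymbol u=(1-t)\boldsymbol x+t\boldsymbol y,\qquad \lambda=1-\frac1{4(1-t)}\in\left(0,\tfrac34\right).$$

Suppose the user deviates by bidding $\mu_ju_j+t^2$ at each link $j$, and let $\boldsymbol z$ be his new allocation. The term $t^2$ makes every bid positive, so the proportional rule applies at every link.

*Step 1: The new allocation satisfies $\boldsymbol z\ge(1-t)\boldsymbol x+t\lambda\boldsymbol y$.* Fix a link, and omit the index $j$ as well. By (2), the other users bid $\mu(1-x)$ in total. Also $1+u-x\ge1-t>0$. Hence

$$z=\frac{\mu u+t^2}{\mu(1+u-x)+t^2}\ \ge\ \frac{u}{1+u-x}\ \ge\ u-u(u-x).$$

After cross multiplying, the first inequality reads $t^2(1-x)\ge0$, and the second reads $u(u-x)^2\ge0$. Since $u-x=\frac t{1-t}(y-u)$, inequality (1) gives

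$$z\ \ge\ u-\frac t{1-t}\,u(y-u)\ \ge\ u-\frac{ty}{4(1-t)}\ =\ (1-t)x+t\lambda y.$$

*Step 2: The equilibrium condition implies (4).* By (2), the equilibrium payoff is $T=V(\boldsymbol x)-\boldsymbol\mu^T\boldsymbol x$. The deviation is not profitable. Using Step 1 with the monotonicity and concavity of $V$, we obtain

$$T\ \ge\ V(\boldsymbol z)-\boldsymbol\mu^T\boldsymbol u-Jt^2\ \ge\ (1-t)T+t\big(V(\lambda\boldsymbol y)-\boldsymbol\mu^T\boldsymbol y\big)-Jt^2.$$

Therefore $T\ge V(\lambda\boldsymbol y)-\boldsymbol\mu^T\boldsymbol y-Jt$. Now let $t\to0$, so that $\lambda\to3/4$. The concave function $s\mapsto V(s\boldsymbol y)$ on $[0,1]$ is continuous at the interior point $3/4$, and (4) follows. $\square$

Apply the lemma to each user $r$ with $\boldsymbol y=\boldsymbol y_r$, and sum. By (2) and feasibility,

$$\sum_r\boldsymbol\mu^T\boldsymbol x_r=\sum_j\mu_j\ \ge\ \sum_r\boldsymbol\mu^T\boldsymbol y_r,$$

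so the payments drop out and (3) remains. If $V_r(\boldsymbol 0)\ge0$, then $V_r(\frac34\boldsymbol y_r)\ge\frac34V_r(\boldsymbol y_r)$ by concavity, which gives the second claim. $\square$

The allocations $(\frac34\boldsymbol y_r)$ are exactly those available when every capacity is multiplied by $3/4$. Inequality (3) thus says that selfish bidding costs no more than discarding a quarter of each link, whatever the signs of the utilities. The example in Theorem 1 is a one link network with positive price, and it shows that the constant is tight in both conclusions of Theorem 2.

Caragiannis and Voudouris [8, Lemma 3.3] showed that a natural class of deviation inequalities cannot give a constant above $1/2$. This does not conflict with Lemma 3. Their inequalities charge a user according to the bids of the *other* users, whereas (4) charges him according to the full price, which includes his own bid.

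## 5 A General Resource Allocation Game

The proof in Section 4.2 made no use of paths or flows. We may therefore regard the links as arbitrary divisible resources, and take the functions $V_r$ as given. Bids, allocations, and payoffs are defined as in Section 4.1. The next statement contains Theorem 11 of [2].

**Theorem 4** *Let every $V_r:[0,1]^J\to\mathbb R$ be concave and nondecreasing. If $(\boldsymbol x_r)$ is the allocation at a Nash equilibrium, then (3) holds for every feasible $(\boldsymbol y_r)$. If also $V_r(\boldsymbol 0)\ge0$ for all $r$, then*

$$\sum_rV_r(\boldsymbol x_r)\ \ge\ \frac34\sum_rV_r(\boldsymbol y_r).$$

*Proof.* Lemma 3 assumes only that $V_r$ is concave and nondecreasing. Sum (4) over the users, and conclude exactly as in the last paragraph of the proof of Theorem 2. $\square$

Continuity of $V_r$, which is assumed in [2], is not needed for the bound. It does enter the proof in [2] that the extended game has an equilibrium, a separate result that we have neither used nor reproved.

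## 6 Conclusion

For concave nondecreasing utilities, the efficiency bound rests on a statement about one user at a time: his equilibrium payoff is at least that of a price taker who loses a quarter of each purchase. Summing this statement over users is the usual proof that competitive equilibria are efficient. The number of resources plays no role, because the loss of a quarter is established link by link, before any utility function is applied.

The deviation depends on the realized equilibrium prices, so the argument is confined to pure equilibria under complete information. Some such restriction is necessary: with concave utilities on many resources, Bayesian equilibria can be arbitrarily inefficient [9].
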